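\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Reopt}{\mathit{Reopt}}
\newcommand{\CIOPT}{\mathit{CIOPT}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\textit{Pcart-N}}
\newcommand{\PC}{\textit{Pcart}}
\newcommand{\RB}{\textit{Robot}}

\title{Reoptimization in Warehouses at Every Order Arrival Rate:\\ Asymptotic Optimality and the Role of Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reoptimization ($\Reopt$) directs a warehouse picker by recomputing a fastest plan for the known orders as new orders come in. Lorenz, Otto, and Gendreau proved that it is almost surely asymptotically optimal when the arrival times are order statistics. For Poisson arrivals of a fixed rate, their theorem needs a hypothesis on the queue. They conjectured that it holds for small rates and left larger rates open.

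We show that, in every warehouse with finitely many picking locations, $\Reopt$ with one fixed tie-breaking rule is almost surely asymptotically optimal at \emph{every} arrival rate, with no assumption on the contents of the orders. For $n$ orders, the additive gap to the complete-information optimum is $O(1)$ for a pushcart without interventions, $O(\log n)$ for a pushcart with interventions, and $o(n)$ for a robotic cart. The first bound holds for every instance. We also determine the critical arrival rate and prove the conjecture for all tie-breaking rules. Both restrictions in the main theorem are needed: poor tie-breaking can lose a factor arbitrarily close to 2 under Poisson arrivals, and with a robotic cart and a continuum of locations every tie-breaking rule can fail.
\end{abstract}

\section{Introduction}
An e-commerce warehouse has to start picking long before it knows the orders of the day. The picker walks through the aisles with a manual pushcart or a robotic cart that holds several orders. The planner decides which orders share a cart, in which sequence these batches are collected, and along which routes. This is the \emph{Online Order Batching, Sequencing, and Routing Problem (OOBSRP)}. A natural policy is \emph{reoptimization} ($\Reopt$), which follows a fastest plan for the orders received so far.

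We ask whether this policy is asymptotically optimal when orders keep arriving at a steady rate. Section~\ref{sec:lit} describes what is known, and Section~\ref{sec:contr} summarizes our results.

\subsection{Literature review}\label{sec:lit}
The closest work is \citet{LOG}, whose model we adopt and whose statements we cite by their numbers in the arXiv version. They study three picking systems with independent, identically distributed (i.i.d.) orders. Their Theorem~1 shows that the ratio of $\Reopt$ to the complete-information optimum tends to 1 almost surely (a.s.) if the arrival times are order statistics of a fixed distribution with finite mean. In that model, all $n$ orders arrive within time $o(n)$, so nearly all picking is done under complete information.

This is no longer so under Poisson arrivals of a fixed rate. Here their Theorem~2 gives the same conclusion \emph{provided} that the queue at the last arrival has length $o(n)$. Their Conjecture~1 asserts that this proviso holds for sufficiently small rates, and they leave open whether $\Reopt$ is asymptotically optimal for larger rates. Their Theorem~3 concerns a fixed horizon and a rate that tends to infinity. In the worst case, they bound the asymptotic competitive ratio by 2 and show that this is tight when started batches may be modified. The follow-up paper \citet{LOG2} examines the structure of complete-information solutions.

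\citet{Henn} obtained a worst-case factor of 2 for online batching with a prescribed routing scheme. He also compared rules for selecting the batch to be released next, one of them based on savings. Almost sure asymptotic optimality in other online routing problems was established by \citet{JW} and \citet{HJ}.

Several of our ideas have precedents in other models. \citet{GPLT} characterize stability regions by minimal evacuation times, using a policy that works in epochs. For input-queued switches, \citet{GSS} identify a throughput-optimal class among the policies that minimize the clearance time. Our tie-breaking rule plays a similar role, and it resembles exhaustive service in polling systems \citep{Takagi}. Grouping nearly identical requests to approach a capacity bound goes back to \citet{HRK}.

\subsection{Contribution}\label{sec:contr}
A fastest plan is rarely unique. With a pushcart, for example, its batches can be permuted freely. Since only the beginning of each plan is executed, the choice among tied plans affects the long-run throughput. We specify a version $\Reopt^*$ that always follows an exactly optimal plan, never waits deliberately, and knows neither the arrival rate nor the order distribution.
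\begin{itemize}
\item Our main result is that $\Reopt^*$ is a.s.\ asymptotically optimal in all three systems and at \emph{every} Poisson rate, if there are finitely many picking locations (Theorem~\ref{th:main}). We need no hypothesis on the queue, the orders need not be i.i.d., and the arrival process may be much more general than Poisson.
\item For i.i.d.\ orders, we compute the limiting time per order and the critical arrival rate. Below this rate the queue of $\Reopt^*$ is sublinear, and above it the queue of every policy grows linearly (Corollary~\ref{cor:rate}).
\item We prove Conjecture~1 of \citet{LOG} for every tie-breaking rule and every order distribution (Theorem~\ref{th:conj}). In this generality, optimality does not extend to all rates (Proposition~\ref{pr:bad}).
\item With a continuum of picking locations, the non-interventionist policy has asymptotic competitive ratio 1 under suitable tie-breaking (Theorem~\ref{th:cont}). With a robotic cart, asymptotic optimality can fail under every tie-breaking rule (Theorem~\ref{th:neg}).
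\end{itemize}
Section~\ref{sec:problem} defines the problem and the policy, Section~\ref{sec:analysis} contains the analysis, and Section~\ref{sec:concl} concludes. Two proofs are placed in the Electronic Companion at the end.

\section{Problem description}\label{sec:problem}
The warehouse is a finite grid of aisles and cross-aisles with a depot. One picker starts at the depot and walks at unit speed, and picking an item takes no time. The possible \emph{picking locations} form a subset $P$ of the aisles, and an \emph{order} is a finite nonempty subset of $P$. We fix a constant $u$ such that, from any point, the picker can traverse all aisles and reach any prescribed point within time $u$. Lemma~1 of \citet{LOG} provides an explicit value.

We call the warehouse \emph{discrete} if $P$ is finite and does not contain the depot, as is the case when items are stored in shelf slots. Orders with the same locations are of the same \emph{type}. In a discrete warehouse, the number $N$ of types is finite.

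\subsection{The offline problem}
An instance $I=I(n)$ consists of orders $o_1,\dots,o_n$ and arrival times $0\le r_1\le\dots\le r_n$. The orders are partitioned into \emph{batches} of at most $c$ orders, which are collected one after another. No item may be picked before its order arrives.

The \emph{route} of a batch is the sequence of locations at which its items are picked, joined by shortest paths. With a pushcart, the route also starts and ends at the depot. With a robot, it runs from the first pick to the last pick, a new cart is available at once, and consecutive routes are joined by \emph{empty moves}. The objective is the completion time of the last batch. Its minimum under complete information is $\CIOPT(I)$.

Let $\M(o)\le u$ be the length of a shortest route for the order $o$ alone. We call
\[
w(o)=\M(o)/c
\]
the \emph{load} of $o$, and write $w(S)$ for the total load of a set $S$ of orders.

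\subsection{The online problem and the tie-breaking rule}
Online, $o_j$ becomes known at time $r_j$. An order is \emph{pending} from its arrival until its batch is completed. It is \emph{waiting} until it is \emph{commenced} by the pick of its first item. If an arrival coincides with an action of the picker, the arrival is processed first.

A \emph{state} consists of the picker's position, the cart contents, and the waiting orders. A \emph{plan} completes all pending orders from this state. Commenced orders must stay in the current batch, and free bins may be assigned arbitrarily. A plan is \emph{optimal} if its duration is minimal. There are three systems.
\begin{itemize}
\item In \PC{} (pushcart) and \RB{} (robot), $\Reopt$ switches to an optimal plan at every arrival.
\item In \PN{} (pushcart, non-interventionist), it does so only at the depot. Orders count as commenced when their batch leaves the depot.
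\end{itemize}
The picker stands still when nothing is pending. A \emph{version} of $\Reopt$ is given by a deterministic rule for choosing among optimal plans.

We now define our version for a discrete warehouse. A \emph{base} of type $i$ is an endpoint of a shortest route for one order of this type. With a pushcart, the only base is the depot. A \emph{shuttle} of type $i$ starts at a base, collects $c$ orders of type $i$ along such a route, and then collects $c$ more along the reverse route. A shuttle thus consists of two batches and ends where it began. Its duration $2\M(i)$ equals the load that it collects.

A \emph{decision point} occurs when some order is waiting and the picker either starts work after being idle or has just completed a batch other than the first half of a shuttle. The version $\Reopt^*$ breaks ties as follows.
\begin{itemize}
\item[(T1)] At a decision point, if some optimal plan begins immediately with a shuttle, follow such a plan. If several types qualify, take one with the most waiting orders.
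\item[(T2)] When reoptimizing during a shuttle, continue the shuttle if some optimal plan does so. Otherwise it is abandoned and no longer counts as a shuttle.
\end{itemize}
All other ties are broken by any fixed rule. Between reoptimizations, (T1) only replaces the remainder of an optimal plan by an equally fast one. Hence the plan actually followed is optimal for the last reoptimization, and $\Reopt^*$ is indeed a version of $\Reopt$.

\section{Competitive analysis of \textit{Reopt} at all arrival rates}\label{sec:analysis}
For random instances we write $O_j$ and $R_j$ for the orders and arrival times, $X_j=R_j-R_{j-1}$ for the inter-arrival times (with $R_0=0$), and $I(n)$ for the first $n$ orders. A policy $\mathit{ALG}$ is \emph{a.s.\ asymptotically optimal} if $\mathit{ALG}(I(n))/\CIOPT(I(n))\to1$ a.s. Its \emph{asymptotic competitive ratio} is the infimum of all $\alpha$ for which $\mathit{ALG}(I)-\alpha\,\CIOPT(I)$ is bounded above over all instances in the given warehouse. We denote by $Q_n$ the set of orders pending at time $R_n$.

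We use two forms of the strong law of large numbers. For i.i.d.\ integrable $\xi_j$, we have $\max_{k\le n}|\xi_1+\dots+\xi_k-k\E\xi_1|=o(n)$ a.s. A martingale whose increments have uniformly bounded second moments is $o(n)$ a.s.

Section~\ref{sec:prop} collects deterministic properties, and Section~\ref{sec:main} proves the main theorem. Sections~\ref{sec:ties} and~\ref{sec:cont} treat arbitrary tie-breaking and arbitrary picking locations.

\subsection{Properties of optimal plans}\label{sec:prop}
Consider a batch $B$ with a route of length $\ell$. We have $|B|\le c$ and $\M(o)\le\ell$ for every $o\in B$. Therefore $w(B)\le u$ and
\begin{equation}\label{eq:waste}
\ell-w(B)\ \ge\ \frac{\ell-\M(o)}{c}\ \ge\ 0\qquad\text{for every }o\in B.
\end{equation}
We call $\ell-w(B)$ the \emph{waste} of the batch. Our first lemma extends Lemma~3 of \citet{LOG} to nonzero arrival times. Define
\[
\Lambda(I)=\max_{1\le k\le n}\Big(r_k+\sum_{j=k}^n w(o_j)\Big).
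\]

\begin{lemma}[Lower bound for $\CIOPT$]\label{le:lb}
In all three systems, $\CIOPT(I)\ge\Lambda(I)-u$.
\end{lemma}
\begin{proof}
Fix $k$. Every batch containing one of $o_k,\dots,o_n$ ends at or after $r_k$, so at most one such batch starts before $r_k$. It has load at most $u$. Each of the others takes at least its load, by~\eqref{eq:waste}.
\end{proof}

\begin{lemma}[Duration of an optimal plan]\label{le:plan}
Consider an optimal plan of duration $V$ for a state with waiting set $S$.
\begin{itemize}
\item[(a)] Its first batch is completed within time $u$, and each later batch within time $u$ of the preceding one.
\item[(b)] The batches after the first have total load at least $w(S)-u$. In particular, $V\ge w(S)-u$.
\item[(c)] In a discrete warehouse, $V\le w(S)+C$, where $C=(2N+1)u$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), a slower portion of the plan could be replaced by a traversal of the warehouse that collects the same items and ends at the same point. Part (b) follows from $w(B)\le u$ and~\eqref{eq:waste}. For (c), finish the current batch within time $u$. Then, for each type $i$ with $q_i>0$ waiting orders, walk to a base and traverse a shortest route $\lceil q_i/c\rceil$ times in alternating directions. This takes at most $q_i\M(i)/c+2u$ per type.
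\end{proof}

Thus an optimal plan in a discrete warehouse loses only a bounded amount of time relative to its load. The danger is that $\Reopt$ incurs this loss at the start of every new plan. The next lemma shows that the loss can be postponed without giving up exact optimality.

A batch has at most $c|P|$ items, so a discrete warehouse has a finite number $\rho$ of possible routes. Set $K=2c\rho+1$, and call a type \emph{heavy} if at least $K$ of its orders are waiting. A shuttle is \emph{heavy} if its type is heavy when it starts.

\begin{lemma}[Heavy shuttles]\label{le:shuttle}
In a discrete warehouse, suppose that a decision point occurs at a base of a heavy type. Then $\Reopt^*$ starts a heavy shuttle. Every heavy shuttle is completed, whatever orders arrive during it.
\end{lemma}
\begin{proof}
Let $v$ be a base of type $i$, and let $F(S)$ be the optimal time to collect a set $S$ of available orders from $v$ with an empty cart. Suppose that $S$ contains at least $K$ orders of type $i$, and let $S^-$ be $S$ with $2c$ of them removed. We claim that
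\begin{equation}\label{eq:peel}
F(S)=2\M(i)+F(S^-).
\end{equation}
Starting with a shuttle proves ``$\le$''. For the converse, take an optimal plan for $S$. By the choice of $K$, there is a route $\pi$ whose batches together contain more than $2c$ orders of type $i$. This route has length at least $\M(i)$ and is used by $k\ge3$ batches. Any order in these batches can be collected on any traversal of $\pi$, in either direction. After we remove $2c$ orders of type $i$ from them, the remaining orders fit into $k-2$ traversals.

View the plan as an Euler trail from $v$ in the undirected multigraph whose edges are its routes and empty moves. Loops are allowed; with a pushcart, all edges are loops. Deleting two of the $k\ge3$ copies of $\pi$ preserves connectivity and the parity of every degree. The remaining multigraph therefore has an Euler trail from $v$. This trail collects $S^-$ in time at most $F(S)-2\M(i)$, which proves~\eqref{eq:peel}.

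By~\eqref{eq:peel}, a heavy type with a base at the picker's position qualifies in (T1). The selected type has at least as many waiting orders, so it is heavy.

Now let a heavy shuttle start from $v$ with waiting set $S$, and consider a reoptimization $t$ time units later. Let $S'$ be the set of orders that have arrived in the meantime. Any plan for the current state, preceded by the executed part of the shuttle, collects $S\cup S'$ from $v$. Its duration is therefore at least $F(S\cup S')-t$. By~\eqref{eq:peel} applied to $S\cup S'$, this value is attained by finishing the shuttle and then proceeding optimally. Hence (T2) keeps the shuttle.
\end{proof}

\subsection{Asymptotic optimality of $\Reopt^*$}\label{sec:main}
Let $\mathcal F_j$ be the $\sigma$-field generated by the first $j$ orders and their arrival times. Our only stochastic assumption is that long gaps remain possible.
\begin{itemize}
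\item[(G)] The arrival times are strictly increasing, and for every $x>0$ there is a constant $p(x)>0$ such that $\mathbb P(X_{j+1}>x\mid\mathcal F_j)\ge p(x)$ a.s.\ for all $j\ge1$.
\end{itemize}
This holds for any sequence of orders combined with an independent Poisson process of any rate $\lambda$, with $p(x)=e^{-\lambda x}$. It also holds if the Poisson process is replaced by a renewal process with positive, unbounded inter-arrival times.

\begin{theorem}\label{th:main}
Let the warehouse be discrete and let (G) hold. Then, almost surely,
\[
\Reopt^*(I(n))-\CIOPT(I(n))=
\begin{cases}
O(1)&\text{in \PN},\\
O(\log n)&\text{in \PC},\\
o(n)&\text{in \RB},
\end{cases}
\]
and in all three systems
\[
\lim_{n\to\infty}\frac{\Reopt^*(I(n))}{\CIOPT(I(n))}=1 .
\]
\end{theorem}

For any events $E_j\in\mathcal F_j$ and any $x>0$, assumption (G) and the martingale strong law give
\begin{equation}\label{eq:mart}
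\sum_{j<n}\mathbf 1\{E_j,\ X_{j+1}>x\}\ \ge\ p(x)\sum_{j<n}\mathbf 1\{E_j\}-o(n)\quad\text{a.s.}
\end{equation}
In particular, $\CIOPT(I(n))\ge R_n\ge p(1)n-o(n)$. The limit in Theorem~\ref{th:main} thus follows from the additive bounds. By Lemma~\ref{le:lb}, it suffices to prove these as upper bounds on $\Reopt^*-\Lambda$. We do so in the next two subsections.

\subsubsection{Case of a pushcart}
Here we have a deterministic bound. Let $\Delta(I)$ be the largest value of $r_k-r_j$, $j\le k$, such that all inter-arrival times between $r_j$ and $r_k$ are at most $2u$.

\begin{proposition}\label{pr:cart}
In a discrete warehouse, every instance satisfies
\[
\Reopt^*(I)\le\Lambda(I)+\theta+NKu+C,
\]
where $\theta=2u$ in \PN{} and $\theta=\Delta(I)+4u$ in \PC.
\end{proposition}
\begin{proof}
After a decision point, the picker completes at most two batches before she reaches the next decision point or runs out of work. This takes at most time $\theta$. In \PN, the reason is that each tour takes at most $u$. In \PC, an interval of length $2u$ without arrivals begins within time $\Delta(I)+2u$, and Lemma~\ref{le:plan}(a) applies to that interval.

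Let $t_0$ be the last decision point before $r_n$ at which no type is heavy. If no decision point follows $t_0$, then $\Reopt^*(I)\le r_n+\theta$ and we are done. Otherwise let $t_1$ be the next decision point. If $t_0$ does not exist, let $t_1=r_1$.

By Lemma~\ref{le:shuttle}, each decision point in $[t_1,r_n)$ starts a heavy shuttle that is completed. The shuttle takes exactly its load. Since $K>2c$, it is followed at once by another decision point. From the first decision point at or after $r_n$, the picker follows an optimal plan for all remaining orders. Let $J$ be the set of orders of $I$ not completed by $t_1$. Lemma~\ref{le:plan}(c) gives
\[
\Reopt^*(I)\le t_1+w(J)+C.
\]
If $t_1=r_1$ or the picker is idle just before $t_1$, then $J$ consists of the orders arriving at or after $t_1$, so $t_1+w(J)\le\Lambda(I)$. Otherwise $t_1\le t_0+\theta$, and every order of $J$ either arrives after $t_0$ or is one of the fewer than $NK$ orders waiting at $t_0$. In this case $t_1+w(J)\le\Lambda(I)+\theta+NKu$.
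\end{proof}

This proves Theorem~\ref{th:main} for \PN{} without using (G). For \PC, the probability that $X_{j+1},\dots,X_{j+k}$ are all at most $2u$ is at most $(1-p(2u))^k$. This is summable over $j$ if $k$ is a sufficiently large multiple of $\log j$. The Borel--Cantelli lemma gives $\Delta(I(n))=O(\log n)$ a.s., as required.

\subsubsection{Case of a robot}\label{sec:robot}
With a robot, the batches of a plan cannot be permuted freely. Every optimal plan may require the picker to clear a few nearby orders inefficiently while a large backlog waits elsewhere. We first show that a long gap brings her to a large backlog, in a time that does not depend on the size of that backlog.

Let $\eta$ be the smallest positive difference between two route lengths, or $\eta=1$ if all are equal. Put
\[
g(m)=Nm+\lceil c(C+u)/\eta\rceil+3 .
\]
By ``arrival $j$'' we mean the instant just after $O_j$ is revealed. We write $q_i$ for the number of waiting orders of type $i$.

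\begin{lemma}\label{le:gap}
Let $m,m'$ be positive integers with $m'\ge m+cg(m)+K$. Suppose that at arrival $j$ every type is either small ($q_i<m$) or large ($q_i\ge m'$), and that some type is large. If $X_{j+1}>g(m)u$, then before the next arrival a decision point occurs at a base of a large type, which still has at least $m'-cg(m)$ waiting orders.
\end{lemma}
\begin{proof}
Write $g=g(m)$, and consider the optimal plan that $\Reopt^*$ follows if no further order arrives. It has more than $g$ batches. By Lemma~\ref{le:plan}(a), the first $g$ are completed before $R_{j+1}$.

Call a batch \emph{tight} if its route length equals $\M(o)$ for each of its orders $o$. By~\eqref{eq:waste}, any other batch has waste at least $\eta/c$. By Lemma~\ref{le:plan}(b) and (c), the batches after the first have total waste at most $C+u$. So at most $c(C+u)/\eta$ of them are not tight. At most $Nm$ of them contain only small types. Hence one of the batches $2,\dots,g-1$ is tight and contains an order of a large type $i$.

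The part of its route between the first and last pick of this order has length at least $\M(i)$, which is the length of the whole route. The batch therefore ends at a base of $i$. Its end is a decision point unless it is the first half of a shuttle. In that case the shuttle has type $i$, and a decision point at a base of $i$ occurs one batch later. At most $cg$ orders have been commenced since arrival $j$.
\end{proof}

A \emph{run} is a maximal sequence of consecutive heavy shuttles. All its shuttles start from the same point, the base of the run. By Lemma~\ref{le:shuttle}, a run continues as long as this point is a base of a heavy type. We record the consequence.
\begin{itemize}
\item[(R)] If, at some moment of a run, its base is a base of a type with $q$ waiting orders, then the run commences more than $q-K$ further orders.
\end{itemize}

\begin{proposition}\label{pr:robot}
In \RB{} with a discrete warehouse, (G) implies $\Reopt^*(I(n))\le\Lambda(I(n))+o(n)$ a.s.
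\end{proposition}
\begin{proof}
Fix $\varepsilon>0$. Define $m_0=K+\lceil1/\varepsilon\rceil$ and, for $h=0,\dots,N-1$,
\[
p_h=p\big(g(m_h)u\big),\qquad m_{h+1}=m_h+cg(m_h)+K+\Big\lceil\frac{N}{\varepsilon p_h}\Big\rceil .
\]
Call arrival $j$ \emph{light} if $q_i<m_N$ for all $i$. Call any other arrival \emph{secure} if a run is under way whose base is a base of a type with $q_i\ge m_0$, and \emph{exposed} otherwise. The proof has three steps.

First, we count the exposed arrivals. At such an arrival some $q_i$ is at least $m_N$, so one of the $N$ intervals $[m_h,m_{h+1})$ contains none of the numbers $q_i$. Call the least such $h$ the \emph{level} of the arrival. The event that $j$ is exposed at level $h$ belongs to $\mathcal F_j$.

Suppose that $j<n$ is exposed at level $h$ and that $X_{j+1}>g(m_h)u$. By Lemmas~\ref{le:gap} and~\ref{le:shuttle}, before $R_{j+1}$ the picker is in a run at a base of a type that had $q_i\ge m_{h+1}$ at arrival $j$. Since $j$ is not secure, this run started after arrival $j$. Different indices $j$ thus give different runs. By (R), each of these runs collects more than
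\[
m_{h+1}-cg(m_h)-K\ \ge\ N/(\varepsilon p_h)
\]
orders of $I(n)$. There are therefore at most $\varepsilon p_hn/N$ such indices. By~\eqref{eq:mart}, at most $\varepsilon n/N+o(n)$ arrivals $j<n$ are exposed at level $h$. Summing over $h$ gives at most $\varepsilon n+o(n)$ exposed arrivals.

Second, call a secure arrival $j$ \emph{smooth} if its run is still under way at arrival $j+1$. If $j$ is secure but not smooth, then by (R) more than $1/\varepsilon$ orders are commenced between the two arrivals. This happens for at most $\varepsilon n$ indices $j<n$.

Third, we bound the lost time. Let $S_j$ be the waiting set at arrival $j$. Let $D_j$ be $X_{j+1}$ minus the load commenced between arrivals $j$ and $j+1$. Let $k\le n$ be the last light arrival, which exists because arrival 1 is light. Telescoping gives
\begin{equation}\label{eq:tele}
R_n+w(S_n)=R_k+w(S_k)+\sum_{j=k+1}^n w(O_j)+\sum_{j=k}^{n-1}D_j .
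\end{equation}
For $k\le j<n$, arrival $j+1$ is not light, so the picker is not idle between $R_j$ and $R_{j+1}$. The remaining duration $V$ of her plan falls at unit rate, while $V-w(S)$ stays in $[-u,C]$ by Lemma~\ref{le:plan}. Hence $D_j\le C+u$.

Over a block of consecutive smooth indices, the picker performs only shuttles. Each takes exactly its load, and at most two of them are cut by the ends of the block. The sum of $D_j$ over the block is thus at most $4u$. By the first two steps, at most $2\varepsilon n+o(n)$ indices in $[k,n)$ are not smooth. The number of maximal smooth blocks is at most one more than this. Therefore
\begin{equation}\label{eq:loss}
\sum_{j=k}^{n-1}D_j\le2\varepsilon(C+5u)n+o(n)\quad\text{a.s.}
\end{equation}
Finally, $\Reopt^*(I(n))\le R_n+w(S_n)+C$ by Lemma~\ref{le:plan}(c), and $w(S_k)\le Nm_Nu$. With~\eqref{eq:tele} and~\eqref{eq:loss}, we obtain
\[
\Reopt^*(I(n))\le\Lambda(I(n))+2\varepsilon(C+5u)n+o(n)\quad\text{a.s.}
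\]
Letting $\varepsilon\to0$ along a sequence proves the proposition.
\end{proof}

This completes the proof of Theorem~\ref{th:main}. Some assumption on the arrivals is needed in \RB. The worst-case instances in Proposition~3 of \citet{LOG} use only two picking locations, and each reversal of the picker in them is strictly optimal.

\subsubsection{The critical rate of a Poisson process}
By the \emph{Poisson model} we mean i.i.d.\ orders together with an independent Poisson arrival process of rate $\lambda$. Define
\[
\lambda^*=\frac{c}{\E[\M(O_1)]}\in(0,\infty].
\]

\begin{corollary}\label{cor:rate}
In the Poisson model with a discrete warehouse, in all three systems and for every $\lambda>0$,
\[
\lim_{n\to\infty}\frac{\Reopt^*(I(n))}{n}=\lim_{n\to\infty}\frac{\CIOPT(I(n))}{n}=\max\Big\{\frac1\lambda,\frac1{\lambda^*}\Big\}\quad\text{a.s.}
\]
If $\lambda<\lambda^*$, then $|Q_n|/n\to0$ a.s.\ under $\Reopt^*$. If $\lambda>\lambda^*$, then $\liminf|Q_n|/n>0$ a.s.\ under every policy.
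\end{corollary}
\begin{proof}
Uniformly in $k\le n$, we have $R_k+\sum_{j=k}^n w(O_j)=k/\lambda+(n-k)/\lambda^*+o(n)$. Hence $\Lambda(I(n))/n$ has the stated limit. Lemma~\ref{le:lb} and Propositions~\ref{pr:cart} and~\ref{pr:robot} give the first claim.

Let $\lambda<\lambda^*$. With a pushcart, $\Reopt^*(I(n))-R_n=o(n)$, and tour lengths are bounded below by a positive constant. Thus $|Q_n|=o(n)$. With a robot, \eqref{eq:tele}, \eqref{eq:loss}, and $w(S_n)\ge0$ imply
\[
(n-k)\Big(\frac1\lambda-\frac1{\lambda^*}\Big)\le2\varepsilon(C+5u)n+o(n).
\]
Since $|Q_n|\le c+Nm_N+n-k$ and $\varepsilon$ is arbitrary, again $|Q_n|=o(n)$.

Let $\lambda>\lambda^*$. By~\eqref{eq:waste}, no policy completes more than load $R_n$ by time $R_n$. Hence $u|Q_n|\ge w(Q_n)\ge(1/\lambda^*-1/\lambda)n-o(n)$.
\end{proof}

\subsection{Performance of \textit{Reopt} under arbitrary tie-breaking}\label{sec:ties}
At small rates, neither the tie-breaking rule nor the set $P$ matters. The next theorem proves Conjecture~1 of \citet{LOG} with an explicit rate. Put $Z_j=\M(O_j)$ for a pushcart and $Z_j=u$ for a robot.

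\begin{theorem}\label{th:conj}
Consider the Poisson model with any order distribution and $\lambda\,\E[Z_1]<1$. In all three systems, every version of $\Reopt$ satisfies $|Q_n|/n\to0$ a.s.\ and is a.s.\ asymptotically optimal.
\end{theorem}
\begin{proof}
Let $U(t)$ be the remaining duration of the current plan plus the sum of $Z_j$ over the arrived orders that it does not yet include. Appending these orders as separate batches is feasible, so reoptimization never increases $U$. Moreover, $U$ rises by at most $Z_j$ at time $R_j$ and falls at unit rate while the picker works.

Let $k\le n$ be the last index such that nothing is pending just before $R_k$. The picker works throughout $[R_k,R_n]$, so
\[
0\le U(R_n)\le\sum_{j=k}^nZ_j-(R_n-R_k)=-(n-k)\Big(\frac1\lambda-\E[Z_1]\Big)+o(n)\quad\text{a.s.}
\]
Hence both $n-k$ and $U(R_n)$ are $o(n)$. The claims follow from $|Q_n|\le n-k+1$ and
\[
R_n\le\CIOPT(I(n))\le\Reopt(I(n))\le R_n+U(R_n).\qedhere
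\]
\end{proof}

At larger rates, the rule does matter. Let $c\ge2$, and let all orders be of one type with $\M=1$. For a pushcart, take one location at distance $1/2$ from the depot. For a robot, take two locations at distance $1$ from each other. Then $\lambda^*=c$.

Put $f(q)=1+((q-1)\bmod c)\in\{1,\dots,c\}$. Let $\Reopt^-$ start each new batch with $f(q)$ of the $q$ waiting orders, and plan no further orders for this batch until the next reoptimization. This is a version of $\Reopt$, since every division of the $q$ orders into $\lceil q/c\rceil$ batches is optimal.

\begin{proposition}\label{pr:bad}
In this example, in all three systems and for every Poisson rate $\lambda\ge c$,
\[
\liminf_{n\to\infty}\frac{\Reopt^-(I(n))}{\CIOPT(I(n))}\ge1+(c-1)e^{-4\lambda u}>1\quad\text{a.s.}
\]
In \PN{} with $\lambda=c+c^{2/3}$, the ratio converges a.s.\ to a constant that tends to $2$ as $c\to\infty$.
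\end{proposition}
\begin{proof}
By Corollary~\ref{cor:rate}, $\CIOPT(I(n))=n/c+o(n)$. Suppose that $X_j>2u$ and $X_{j+1}>2u$. During the first gap, the picker either runs out of work or completes both her current batch and a new one. From then until $R_j$, the number of waiting orders is a multiple of $c$, and her cart is empty or has all bins occupied. So the first batch started after arrival $j$ contains a single order, and it is completed before $R_{j+1}$.

By the strong law, applied separately to even and odd $j$, there are $s\ge e^{-4\lambda u}n-o(n)$ single-order batches. In total there are at least $s+(n-s)/c$ batches, and each takes at least one time unit. This proves the first claim.

In \PN{} with $\lambda>c$, the picker is a.s.\ never idle after some finite time. Each departure leaves a multiple of $c$ orders waiting. So the next batch eventually has size $f(A)$, where $A$ is the number of arrivals during the current tour. These numbers are i.i.d.\ Poisson with mean $\lambda$. With $\beta=\E[f(A)]$, the picker collects $\beta n/\lambda+o(n)$ orders by time $R_n$, and the rest at rate $c$. The ratio thus tends to
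\[
c\Big(\frac1\lambda+\frac{1-\beta/\lambda}{c}\Big)=1+\frac{c-\beta}{\lambda}.
\]
For $\lambda=c+c^{2/3}$, Chebyshev's inequality gives $c<A<c+2c^{2/3}$ with probability at least $1-2c^{-1/3}$. Hence $\beta\le4c^{2/3}$, and the limit tends to $2$.
\end{proof}

The worst-case factor 2 of \citet{LOG} can therefore be approached even with identical orders and Poisson arrivals.

\subsection{Performance of \textit{Reopt} with a continuum of picking locations}\label{sec:cont}
If items may lie anywhere in the aisles, identical orders need not occur. In \PN, nearly identical orders are enough. Let $\Reopt^\circ$ be the version that, at each departure from the depot, takes a batch of least waste from an optimal plan.

\begin{theorem}\label{th:cont}
Consider \PN{} with an arbitrary set $P$. For every $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, $c$, and the warehouse, such that every instance satisfies
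\[
\Reopt^\circ(I(n))\le\CIOPT(I(n))+2\delta n+C_\delta .
\]
Consequently, for i.i.d.\ orders with $\E[\M(O_1)]>0$, the policy $\Reopt^\circ$ is a.s.\ asymptotically optimal under arbitrary arrival times. If $P$ is bounded away from the depot, its asymptotic competitive ratio is $1$.
\end{theorem}
\begin{proof}
The proof is in Electronic Companion~\ref{ec:cont}.
\end{proof}

In \RB, by contrast, small differences between orders can force a wasteful sequence of batches. Consider a single aisle $[0,4]$ with the depot at $0$, and let $c=1$. Let $O_j=\{\Theta_j,\Theta_j+3\}$, where the $\Theta_j$ are independent and uniform on $(0,1)$.

\begin{theorem}\label{th:neg}
In this example, for every Poisson rate $\lambda>4/3$ and every version of $\Reopt$ in \RB,
\[
\mathbb P\Big(\liminf_{n\to\infty}\frac{\Reopt(I(n))}{\CIOPT(I(n))}>1\Big)>0 .
\]
\end{theorem}
\begin{proof}
The proof is in Electronic Companion~\ref{ec:neg}.
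\end{proof}

\section{Conclusion}\label{sec:concl}
In a warehouse with finitely many picking locations, reoptimization is a.s.\ asymptotically optimal at every Poisson rate once its ties are broken suitably. It then keeps its queue sublinear at every rate below $c/\E[\M(O_1)]$, and no policy does so above this rate. With arbitrary tie-breaking, optimality holds at small rates, as was conjectured, but can fail at larger ones.

Our constants depend on the numbers of order types and routes, which are very large in practice, so the results say little about a single shift. Three questions remain open: whether Theorem~\ref{th:main} extends to \PC{} with a continuum of locations, how fast the gap closes in \RB, and what the largest rate is up to which every version of $\Reopt$ is asymptotically optimal.

\appendix
\section*{Electronic Companion}

\section{Proof of Theorem~\ref{th:cont}}\label{ec:cont}
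We first sort the orders into finitely many classes. Cut the aisles at the cross-aisles and at the depot, and let $E$ be the number of pieces. In each piece, mark finitely many points, including both ends, with consecutive marks at most $\delta/(4E)$ apart.

A closed walk through the depot covers at most two intervals of each piece, and each of them contains an end of the piece. Given an order $o$, take a shortest tour for it and prolong each covered interval to the next mark by a detour. The extended tour has length at most $\M(o)+\delta$. The part of the aisles that it covers is one of finitely many sets, say $N_\delta$. Put two orders in the same class if these sets coincide.

Any batch $B$ of $c$ orders from one class can be collected on the shortest of their extended tours, whose length is at most $w(B)+\delta$. Each class leaves at most one incomplete batch, which takes at most $u$. An optimal plan for a set $S$ therefore has total waste at most
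\begin{equation}\label{eq:round}
\delta|S|/c+N_\delta u .
\end{equation}
It has at least $|S|/c$ batches. So if $|S|\ge m:=c+1+\lceil cN_\delta u/\delta\rceil$, the batch selected by $\Reopt^\circ$ has waste at most $2\delta$ and leaves an order waiting.

We now argue as in Proposition~\ref{pr:cart}. Let $t_0$ be the last departure before $r_n$ with fewer than $m$ waiting orders, and let $t_1$ be the next departure. If $t_0$ does not exist, let $t_1=r_1$. Let $J$ be the set of orders not completed by $t_1$. If $t_1=r_1$ or the picker is idle just before $t_1$, then $t_1+w(J)\le\Lambda(I)$. Otherwise $t_1\le t_0+u$, and all but fewer than $m$ orders of $J$ arrive after $t_0$. In both cases $t_1+w(J)\le\Lambda(I)+(m+1)u$.

After $t_1$, the picker works without interruption. Each batch starting in $[t_1,r_n)$ has waste at most $2\delta$. The later batches form one optimal plan, to which~\eqref{eq:round} applies. The total waste after $t_1$ is thus at most $2\delta n+N_\delta u$. By Lemma~\ref{le:lb}, the stated bound holds with $C_\delta=(m+N_\delta+2)u$.

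Finally, $\CIOPT(I(n))\ge\sum_jw(o_j)$. For i.i.d.\ orders with $\E[\M(O_1)]>0$, this sum grows linearly a.s. If $P$ has distance $d_0>0$ from the depot, it is at least $2d_0n/c$ in every instance. Since $\delta$ is arbitrary, both consequences follow.\qed

\section{Proof of Theorem~\ref{th:neg}}\label{ec:neg}
\textbf{Reduction to a line.} For $x\in[0,1]$, say that the points $x$ and $x+3$ have \emph{offset} $x$. Collecting an order takes time 3 and ends at the offset where it began. An empty move within $[0,1]$ or within $[3,4]$ takes the difference of the offsets, which is at most 1. An empty move between these two zones takes at least 2. Every order can be commenced in either zone, so optimal plans contain no move of the second kind.

We may therefore regard the picker as moving on $[0,1]$ and stopping for 3 time units to serve each order. Under $\Reopt$, she always follows a shortest open path through the waiting offsets.

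Offline, a group of $g$ consecutive orders can be collected in one sweep of duration at most $3g+2$ after its last order arrives. Since $1/\lambda<3$, this gives
\[
\CIOPT(I(n))\le\max_{j\le n}\big(R_j+(3+2/g)(n-j)\big)+O(g)=(3+2/g)n+o(n)\quad\text{a.s.}
\]
As $g$ is arbitrary, $\CIOPT(I(n))\le3n+o(n)$.

Run $\Reopt$ on the infinite sequence of orders, and let $Y(t)$ be the time spent on empty moves up to time $t$. Then $\Reopt(I(n))\ge3n+Y(R_n)$. It suffices to show that $\liminf Y(t)/t>0$ with positive probability.

\medskip\noindent
\textbf{Confinement.} Condition on the event $\{\Theta_1<1/4,\ \Theta_2>3/4,\ R_2-R_1<1\}$. Call an order \emph{near} if its offset is below $1/4$. Let $\tau$ be the first time of the form $R_1+3k$, $k\ge1$, by which fewer than $k+1$ near orders have arrived. Near orders arrive at rate $\lambda/4>1/3$, so the corresponding random walk has positive drift and $\mathbb P(\tau=\infty)>0$.

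Each order takes time 3, so a near order is pending throughout $[R_1,\tau)$, and the picker is never idle. We claim that during this period her offset stays below $1/4$, and that
\begin{equation}\label{eq:left}
\text{she moves right only when no order is waiting to her left.}
\end{equation}
Before $R_2$, both statements are clear. After $R_2$, as long as her offset is at most $1/4$, the order $O_2$ is waiting more than $1/2$ to her right, whereas any order to her left is within $1/4$. If there is an order to her left, every shortest path goes straight to the leftmost one first. This gives~\eqref{eq:left}. Whenever she moves, a near order is waiting, so~\eqref{eq:left} prevents her from reaching $1/4$.

\medskip\noindent
\textbf{Excursions.} Divide $[0,1)$ into $H=\lceil48\lambda\rceil$ half-open cells of equal length. An \emph{excursion} starts when, before $\tau$, the picker reaches $2/H$ coming from $1/H$. It ends when she returns to $1/H$, or at $\tau$ if this is earlier.

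Let an excursion start at the stopping time $\sigma$. The motion between arrivals is deterministic, so a.s.\ no order arrives exactly at $\sigma$. By~\eqref{eq:left}, no order is waiting to her left at $\sigma$.

Let $T\ge10$ be the least integer such that, for every $t\ge T$, each cell receives between $1$ and $2\lambda t/H$ orders during $(\sigma,\sigma+t]$. By the strong Markov property, the law of $T$ does not depend on the history up to $\sigma$. By Chernoff bounds for Poisson variables, it has an exponentially decaying tail. We show that the excursion lasts at most $2^HT$.

From time $\sigma+T$ until the excursion ends, an order is waiting in the first cell, so the picker never moves right. By~\eqref{eq:left}, any order that was waiting at $\sigma$ and is still waiting at $\sigma+T$ lies at or to the right of her position. Offsets are a.s.\ distinct. Hence, with at most one exception, all orders that she commences in the rest of the excursion arrived after $\sigma$.

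Suppose that $t\ge T$ and that the excursion contains $[\sigma+t,\sigma+2t]$. In this interval she moves for at most one time unit, so she commences at least $(t-1)/3-1$ orders. At least $(t-7)/3>t/12$ of them arrived after $\sigma$. A single cell receives at most $4\lambda t/H\le t/12$ orders in $(\sigma,\sigma+2t]$. She must therefore move to a cell further left. This cannot happen for each of $t=T,2T,\dots,2^{H-1}T$, which proves the bound $2^HT$.

\medskip\noindent
\textbf{Empty moves.} Let $L_k$ be the duration of the $k$th excursion, or $0$ if it never starts. Given the history up to its start, $L_k$ has mean at most $\gamma:=2^H\E[T]$ and a uniformly bounded second moment. The martingale strong law gives
\[
L_1+\dots+L_k\le2\gamma k+O(1)\quad\text{a.s.}
\]
Each excursion is preceded by its own passage from $1/H$ to $2/H$, so at most $HY(t)$ excursions start by time $t$.

Now suppose that $\tau=\infty$. Outside excursions, the picker serves only orders with offset below $2/H$. Up to time $t$, this takes at most $6\lambda t/H+o(t)\le t/8+o(t)$. She is never idle after $R_1$, so
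\[
t\le Y(t)+2\gamma H\,Y(t)+t/8+o(t).
\]
Hence, a.s.\ on $\{\tau=\infty\}$,
\[
\liminf_{t\to\infty}\frac{Y(t)}{t}\ge\frac{7}{8(1+2\gamma H)}>0,
\]
which completes the proof.\qed

\end{document}
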